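# How Much Does Client Reshuffling Accelerate Federated Douglas–Rachford Splitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR combines Douglas–Rachford splitting with client reshuffling. It outperforms its independently sampled counterpart FedDR in experiments, but the published bounds show no such gain. We determine the gain. With relaxation coefficient $\alpha$ and $R$ rounds per meta-epoch, let

$$s=\frac{(1+\alpha/R)^R-1}{\alpha}.$$

On **every** problem with smooth convex clients, the loss of FedCDR after $T$ meta-epochs equals the loss of FedDR after $sT$ meta-epochs, up to $O(T^{-1/2})$ times the initial gap. This holds at fixed step sizes, uniformly in the dimension, the number of clients and the data heterogeneity. The same factor gives the sharp leading constant of the nonconvex rate for small steps. For nonconvex clients near an ill-conditioned minimizer, we compute the speedup from the local Hessians. With many clients, curvature heterogeneity **increases** it, up to a sharp ceiling that tends to $(e^2-1)/2$ as $R\to\infty$.

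## 1 Introduction

Splitting methods address data heterogeneity in federated learning (FL) by letting each client keep a state that cancels its drift. FedDR (Tran-Dinh et al., 2021) does this with Douglas–Rachford (DR) splitting and samples clients independently across rounds. FedCDR uses the same updates but visits every client once per meta-epoch, in a fresh random order. It was introduced in *Mitigating Data Heterogeneity Effect in Client-Reshuffling-Based Federated Learning*, which we call the FedCDR paper.

An ablation in that paper finds that FedCDR reaches a target accuracy sooner than FedDR, and that the advantage grows as participation falls. Its theorems do not account for this, since their bound per meta-epoch for exact updates does not involve the participation level. The usual explanation for reshuffling, a lower noise floor, does not apply either: neither method has a noise floor. We therefore ask:

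> *On a given problem, with the same coefficients, by what factor does client reshuffling accelerate Douglas–Rachford splitting?*

We answer this question for exact proximal steps, on a range of coefficients containing the whole range analyzed in the FedCDR paper.

### 1.1 Our Main Contributions

**An Exact Speedup Law.** With convex clients, both methods follow the same gradient-flow curve, and FedCDR traverses it $s$ times as fast (Theorem 1 and Corollary 1). For $\alpha=1$, the factor rises from $5/4$ at $R=2$ to $e-1$.

**Sharp Nonconvex Constants.** We find the optimal leading constants in the $O(1/T)$ rates of both methods. For small steps, the upper bound for FedCDR lies strictly below a lower bound for FedDR (Theorem 2).

**The Role of Heterogeneity.** We compute the local rates for arbitrary, noncommuting client Hessians (Theorem 3). In the ill-conditioned, many-client regime, $s$ is the *smallest* possible speedup, and we also identify the supremum (Corollary 2).

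**Technical Novelty.** A conditionally biased batch is usually treated as a source of error. We sum the bias exactly. After a change of variable, the mean displacement over a meta-epoch is a combination of negative client gradients with nonnegative weights, whose total is $s$ times that of FedDR (Lemma 3).

## 2 Related Work

**Splitting Methods and Client Reshuffling.** Pathak & Wainwright (2020) and Tran-Dinh et al. (2021) developed splitting methods for FL. Malinovsky et al. (2023) showed that client reshuffling reduces the heterogeneity error of FedAvg-type methods. For methods without such an error, gains from shuffling were observed numerically by Defazio et al. (2014) and Chow et al. (2017). Huang et al. (2021) and Latafat et al. (2022) proved convergence rates for shuffled Finito-type methods. These upper bounds do not determine a speedup on a given instance.

**Random Permutations in Coordinate Descent.** The closest exact comparisons concern quadratics with permutation-invariant structure (Lee & Wright, 2019; Gürbüzbalaban et al., 2020; Kim et al., 2025). In particular, the constant $e-1$ appears in Gürbüzbalaban et al. (2020) as a limiting ratio of rates for a one-parameter family of Hessians. Such Hessians arise here when all clients hold the same scalar quadratic.

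Our law requires neither quadratic losses nor symmetry between clients, and it covers every batch size. We also show how the factor changes when client curvatures differ in sign.

**Tools.** Our potential is the DR envelope (Patrinos et al., 2014), also used for FedDR and FedCDR. Lemma 1 is a blockwise form of the descent estimate of Themelis & Patrinos (2020). We compare iterates with a gradient flow through variational inequalities, following Nochetto et al. (2000). Averaging a permuted triangular inverse, as in Lemma 4, is an idea used by Sun et al. (2020).

## 3 Preliminaries

We consider

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $n=RC$, the batch size is $C$, and $R\ge2$.

**Assumption 1.** $f^*:=\inf f>-\infty$. We write $\Delta=f(x^0)-f^*$.

**Assumption 2.** Each $f_i$ is $L$-smooth, and $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

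The choice $\rho=L$ is always valid, and $\rho=0$ means that the clients are convex.

**Assumption 3.** For some $\delta>0$, the coefficients $\alpha,\eta>0$ satisfy

$$\alpha\ge\delta,\qquad \eta L\le1-\delta,\qquad \eta\rho\le1-\alpha/2-\delta .$$

Condition (100) of the FedCDR paper factors as $(1+\eta L)(2-\alpha-2\eta L)>0$, so it is the case $\rho=L$. **Constants in $O(\cdot)$ depend only on $\delta$.**

**Definition 1.** *(Speedup function)* For $z\ge0$, with values at $0$ given by continuity, let

$$\varphi(z)=\frac{(1+z/R)^R-1}{z},\qquad \beta(z)=\frac{1-1/\varphi(z)}{z},\qquad s=\varphi(\alpha).$$

The *effective step* is $h=s\alpha\eta$ for FedCDR and $h=\alpha\eta$ for FedDR.

**Definition 2.** *(Gradient flow)* $X$ solves $X'(u)=-\nabla f(X(u))$ with $X(0)=x^0$.

## 4 Algorithm

The two methods differ only in how they choose batches.

---

**Algorithm 1** FedCDR and FedDR

1. Set $x^0_{i,0}=x^0$ and $y^0_{i,0}=x^0+\eta\nabla f_i(x^0)$.
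2. For each meta-epoch $t=0,1,\dots$, draw batches $S^t_0,\dots,S^t_{R-1}$ of size $C$, independently of the past.
   - **FedCDR:** a uniformly random ordered partition of $[n]$.
   - **FedDR:** independent uniformly random subsets of $[n]$.
3. In round $r$, the server holds $x^t_r=\frac1n\sum_i(2x^t_{i,r}-y^t_{i,r})$. Each $i\in S^t_r$ sets
$$y^t_{i,r+1}=y^t_{i,r}+\alpha(x^t_r-x^t_{i,r}),\qquad x^t_{i,r+1}=\operatorname{prox}_{\eta f_i}(y^t_{i,r+1}).$$
The other clients keep their states. Index $(t,R)$ means $(t+1,0)$.

---

The proofs in the FedCDR paper start every local model at $x^0$. Line 1 uses the unique $y_i$ consistent with that choice.

Linear losses show where the speedup comes from. In the first meta-epoch of FedCDR, every newly active client still sits at $x^0$. Each round therefore multiplies the server's displacement from $x^0$ by $1+\alpha/R$, so progress compounds. FedDR may revisit clients that have already moved, and its expected progress is the same in every round.

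## 5 Convergence Analysis

We begin with convex clients.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\rho=0$. For either method, all $t,r$, and all $T\ge1$,*

$$\mathbb E\|x^t_r-X(ht)\|^2=O(\eta\Delta),\qquad \mathbb E\big|f(x^T_0)-f(X(hT))\big|=O\big(\Delta/\sqrt T\big).\tag{2}$$

**Corollary 1.** *In this setting, let $x_{\rm CDR}(T)$ and $x_{\rm DR}(T)$ be the server models after $T$ meta-epochs. Then*

$$\mathbb E\big|f(x_{\rm CDR}(T))-f(x_{\rm DR}(\lceil sT\rceil))\big|=O\big(\Delta/\sqrt T\big).\tag{3}$$

*No positive factor other than $s$ makes (3) hold on all such problems.*

**Remark 1.** This is not a small-step limit. It applies, for example, at $\alpha=1$ and $\eta=1/(4L)$, the choice in the FedCDR paper's corollaries. The constants involve no condition number or heterogeneity measure, and a minimizer need not exist.

The next result allows nonconvex clients.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $\tilde x$ be a uniformly random server iterate from the first $T$ meta-epochs. For either method,*

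$$\mathbb E\|\nabla f(\tilde x)\|^2\le\big(1+O(\eta L)\big)\frac{\Delta}{hT}.\tag{4}$$

*For fixed coefficients and $T\to\infty$, there are convex instances on which the left side is at least $(1-o(1))\Delta/(hT)$.*

**Remark 2.**

- *(Strict separation)* Since $s\ge1+\alpha/4$, FedCDR has a strictly better worst-case constant than FedDR once $\eta L$ is small.
- *(Comparison)* At $\alpha=1$, the FedCDR paper's constant has leading term $2/\eta$. The sharp terms are $1/\eta$ for FedDR and $1/(s\eta)$ for FedCDR, which tends to about $0.582/\eta$ as $R$ grows.
- *(Independence of the proof)* Equations (49)–(50) of that paper treat the current residuals as independent of the earlier batches, although they depend on them. We do not use that step.

We now study the effect of curvature heterogeneity at a fixed step size. Let $x^*$ be a stationary point near which every $f_i$ is $C^2$. Write

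$$H_i=\nabla^2f_i(x^*),\qquad H=\frac1n\sum_iH_i,$$

and assume $\mu:=\lambda_{\min}(H)>0$. Every round fixes the state $y_i^*=x^*+\eta\nabla f_i(x^*)$.

**Definition 3.** *(Relaxation time)* Let $\Phi_t$ be the random Jacobian at $y^*$ of the first $t$ meta-epochs. Define $\tau$ by

$$e^{-1/\tau}=\limsup_{t\to\infty}\big(\mathbb E\|\Phi_t\|^2\big)^{1/(2t)}.$$

Thus $\tau$ is the asymptotic number of meta-epochs needed to shrink a local error by a factor $e$. Define

$$N=\frac1n\sum_i(I-\eta H_i)(I+\eta H_i)^{-1},\qquad G_{\rm DR}=I-\frac{\eta^2}n\sum_iH_i^2,$$

$$G_{\rm CDR}=G_{\rm DR}-\alpha(I-\eta H)\,\beta(\alpha N)\,(I-\eta H),\qquad \Lambda(G)=\max_{\|v\|=1}\frac{\langle v,Gv\rangle}{\eta\langle v,Hv\rangle}.$$

**Theorem 3.** *Suppose that Assumptions 2–3 hold and that $n$ exceeds an absolute constant. Then*

$$\alpha\tau_{\rm DR}=\Lambda(G_{\rm DR})+O(1),\qquad \alpha\tau_{\rm CDR}=\big(1+O(1/n)\big)\Lambda(G_{\rm CDR})+O(1).$$

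**Corollary 2.** *Suppose also that $\varepsilon:=1/n+\eta\mu$ is small enough in terms of $\delta$. Let $v$ attain $\Lambda(G_{\rm CDR})$, and let $\zeta^2=\frac1n\sum_i\|(H_i-H)v\|^2$. Then*

$$s+\delta s(s-1)\eta^2\zeta^2-O(\varepsilon)\ \le\ \frac{\tau_{\rm DR}}{\tau_{\rm CDR}}\ \le\ \varphi\!\left(\frac{\alpha}{1-\eta^2L\rho}\right)+O(\varepsilon).\tag{5}$$

*Fix $\alpha$ and $R$. Over all admissible $(\eta L,\eta\rho)$, the limiting speedups as $\varepsilon\to0$ have minimum $\varphi(\alpha)$ and supremum $\varphi(2)<(e^2-1)/2$.*

**Remark 3.** The client gradients $\nabla f_i(x^*)$ do not enter these formulas. Curvature heterogeneity along the slowest direction does enter, and it works in favor of reshuffling.

Theorems 1 and 2 and Corollary 1 are proved in Appendix A. Theorem 3 and Corollary 2 are proved in Appendix B.

## 6 Comparison with Reported Experiments

We ran no new experiments. The table places our formulas beside Table 4 of the FedCDR paper.

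| Participation | $R$ | $\varphi(1)$ | $\varphi(1.5)$ | Ceiling $\varphi(2)$ | Reported speedups |
|---|---|---|---|---|---|
| 50% | 2 | 1.25 | 1.38 | 1.50 | 1.25, 1.29 |
| 10% | 10 | 1.59 | 2.03 | 2.60 | 2.67, 2.85 |
| 5% | 20 | 1.65 | 2.17 | 2.86 | 4.12, 5.10 |

The law reproduces the growth of the speedup as participation falls. In the last two rows, the reported values exceed the ceiling. Those FedCDR runs reach their target in fewer than five meta-epochs and use inexact solvers with $\eta\ge10$, so our results do not cover them.

## 7 Conclusion

Client reshuffling multiplies the effective step of federated DR splitting by $((1+\alpha/R)^R-1)/\alpha$, with no extra communication or local work. This factor governs the loss curve on every problem with smooth convex clients, and it gives the leading nonconvex constant. Near an ill-conditioned minimizer with many nonconvex clients, it is a lower bound on the speedup.

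# Appendix

Throughout, $\lambda=\eta L$ and $\nu=\eta\rho$. Thus $0\le\nu\le\lambda\le1-\delta$ and $1-\nu\ge\alpha/2+\delta$.

## A Proofs of the Global Results

We omit the superscript $t$ inside a meta-epoch and write $\mathbb E_t$ for expectation given the history at its start. Let $g_{i,r}=\nabla f_i(x_{i,r})$, and let bars denote averages over clients. Proximal optimality gives

$$y_{i,r}=x_{i,r}+\eta g_{i,r},\qquad x_r=\bar x_r-\eta\bar g_r=\bar y_r-2\eta\bar g_r.\tag{6}$$

Define

$$\mathcal D_r(z)=\frac1n\sum_i\Big[f_i(x_{i,r})+\langle g_{i,r},z-x_{i,r}\rangle+\frac{\|z-x_{i,r}\|^2}{2\eta}\Big].$$

By (6), $x_r$ minimizes this function. Write $\mathcal D_r=\mathcal D_r(x_r)$, and set

$$\mathcal E_r=\frac1n\sum_i\|x_r-x_{i,r}\|^2,\qquad \mathcal P^t=\frac1n\sum_{r=0}^{R-1}\sum_{i\in S_r}\|x_r-x_{i,r}\|^2,\qquad e_t=\mathbb E_t\mathcal P^t.$$

**Lemma 1.** *For every sequence of batches, $f(x_r^t)\le\mathcal D_r^t\le f(x^0)$ and*

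$$\mathcal D^{t+1}_0\le\mathcal D^t_0-\frac{\alpha\delta^2}{4\eta}\mathcal P^t.$$

*Consequently $\sum_t\mathbb Ee_t=O(\eta\Delta)$.*

*Proof.* Smoothness and $\lambda<1$ give $f\le\mathcal D_r(\cdot)$. Also $\mathcal D_0^0\le\mathcal D^0_0(x^0)=f(x^0)$.

Consider an active client. Put $p=x_r-x_{i,r}$, and let $a$ and $b$ be the changes in $x_i$ and $\eta g_i$. Then $a+b=\alpha p$. With $z=x_r$ fixed, $\eta$ times this client's summand changes by

$$-B+\frac{\|b\|^2-\|a\|^2}{\alpha}+\frac{\|a\|^2}2,\qquad B=\eta\big[f_i(x_{i,r})-f_i(x_{i,r+1})+\langle g_{i,r+1},a\rangle\big].\tag{7}$$

The function $\eta f_i+\frac\nu2\|\cdot\|^2$ is convex and $(\lambda+\nu)$-smooth. Hence $c=b+\nu a$ satisfies

$$2B+\nu\|a\|^2\ge\frac{\|c\|^2}{\lambda+\nu},\qquad \langle c,a\rangle\ge\frac{\|c\|^2}{\lambda+\nu}.$$

Write $\|c\|^2=\vartheta(\lambda+\nu)^2\|a\|^2$ with $\vartheta\in[0,1]$. These inequalities give

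$$2B\ge[\vartheta\lambda-(1-\vartheta)\nu]\|a\|^2,\qquad \|b\|^2\le[\vartheta\lambda^2+(1-\vartheta)\nu^2]\|a\|^2.$$

So (7) is at most

$$-\frac{\|a\|^2}{\alpha}\big[\vartheta\psi(\lambda)+(1-\vartheta)\psi(-\nu)\big],\qquad \psi(u)=(1-u)(1+u-\alpha/2).$$

Both values of $\psi$ are at least $\delta^2$, and $\alpha\|p\|\le2\|a\|$. Thus (7) is at most $-\alpha\delta^2\|p\|^2/4$. Moving $z$ to the new minimizer can only lower the potential. Summing over all visits proves the lemma. $\square$

**Lemma 2.** *For $0\le r\le R$,*

$$\|x_r-x_0\|\le4\sqrt{\mathcal P^t},\qquad \eta\|\bar g_r-\bar g_0\|\le2\sqrt{\mathcal P^t},\qquad \eta^2\|\bar g_0\|^2\le\mathcal E_0\le68e_t.$$

*Proof.* In the notation above, $\alpha\langle p,a\rangle\ge(1-\nu)\|a\|^2$, so $\|b\|\le\|a\|\le2\|p\|$. A visit changes the server model by $(a-b)/n$ and changes $\eta\bar g$ by $b/n$. There are $n$ visits, so Cauchy–Schwarz gives the first two bounds. The bound $\eta^2\|\bar g_0\|^2\le\mathcal E_0$ follows from (6).

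At a client's first visit, $\|x_0-x_{i,0}\|^2\le2\|p\|^2+32\mathcal P^t$. Therefore

$$\frac1n\sum_{i\text{ visited}}\|x_0-x_{i,0}\|^2\le34\mathcal P^t.$$

Under either method, each client is visited with probability at least $1-1/e>1/2$. Taking expectations finishes the proof. $\square$

**Lemma 3.** *(Exact drift) Let $w^t=x_0^t+\kappa\eta\bar g^t_0$, where $\kappa=(2-\alpha)s$ for FedCDR and $\kappa=2$ for FedDR. Then $\kappa\in[0,2]$. There are probability measures $\pi_i^t$, determined at the start of meta-epoch $t$, such that*

$$\mathbb E_t[w^{t+1}-w^t]=-\frac hn\sum_i\int\nabla f_i(\xi)\,d\pi^t_i(\xi).\tag{8}$$

*Moreover, each of the following quantities is $O(e_t)$:*

$$\frac1n\sum_i\int\|\xi-w^t\|^2d\pi_i^t,\qquad \mathbb E_t\|w^{t+1}-w^t\|^2,\qquad \mathbb E_t\|x_r^t-w^t\|^2,\qquad \eta^2\|\nabla f(w^t)\|^2.$$

*Proof.* We have

$$s\le\sum_{k\ge0}\frac{\alpha^k}{(k+1)!}\le\sum_{k\ge0}(\alpha/2)^k=\frac2{2-\alpha},$$

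so $\kappa\in[0,2]$.

*FedCDR.* Put $m=1+\alpha/R$ and $z_r=x_r-\bar x_0$. An active client has not yet been visited in this meta-epoch. Hence (6) gives

$$z_{r+1}=mz_r+\frac\alpha n\sum_{i\in S_r}(\bar x_0-x_{i,0})-\frac{2\eta}n\sum_{i\in S_r}(g_{i,R}-g_{i,0}).$$

The summands in the middle term are fixed at the start of the meta-epoch, and $S_r$ is marginally uniform. So that term has mean zero under $\mathbb E_t$.

Let $r(i)$ be the round of client $i$, and put $\omega_i=m^{R-1-r(i)}$. Then $\mathbb E_t\omega_i=s$. Unrolling the recursion, with $z_0=-\eta\bar g_0$ and $m^R-1=\alpha s$, gives

$$\mathbb E_t[x_R-x_0]=-\alpha s\eta\bar g_0+2s\eta\bar g_0-\frac{2\eta}n\sum_i\mathbb E_t[\omega_ig_{i,R}].$$

Adding $\kappa\eta\,\mathbb E_t[\bar g_R-\bar g_0]$ cancels all the old gradients:

$$\mathbb E_t[w^{t+1}-w^t]=-\frac\eta n\sum_i\mathbb E_t\big[(2\omega_i-\kappa)\nabla f_i(x_{i,R})\big].$$

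The weights $2\omega_i-\kappa$ lie in $[0,2e^2]$ and have mean $\alpha s$. Let $\pi_i^t$ be the law of $x_{i,R}$ after reweighting by $(2\omega_i-\kappa)/(\alpha s)$. This proves (8). Since $\frac1n\sum_i\|x_{i,R}-x_0\|^2\le2\mathcal E_0+8\mathcal P^t$, we also have

$$\frac1n\sum_i\int\|\xi-x_0\|^2d\pi^t_i=O(e_t).\tag{9}$$

*FedDR.* Here $w^t=\bar y_0$. Given the past, $\bar y_{r+1}-\bar y_r$ has mean

$$\frac\alpha R(x_r-\bar x_r)=-\frac{\alpha\eta}R\bar g_r.$$

Thus (8) holds with $\pi_i^t$ the law of $x_{i,r}$ at an independent uniform round $r\in\{0,\dots,R-1\}$. Also $e_t=\frac1R\sum_r\mathbb E_t\mathcal E_r$, so Lemma 2 gives (9).

For both methods, Lemma 2 and smoothness give

$$\|w^t-x_0\|\le2\sqrt{\mathcal E_0},\qquad \|w^{t+1}-w^t\|\le8\sqrt{\mathcal P^t},\qquad \eta\|\nabla f(w^t)\|\le4\sqrt{\mathcal E_0}.$$

Together with (9) and Lemma 2, these imply the four bounds. $\square$

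The initialization gives $w^0=x^0+(\kappa-1)\eta\nabla f(x^0)$. Since $\|\nabla f(x^0)\|^2\le2L\Delta$,

$$\|w^0-x^0\|^2\le2\eta\Delta,\qquad f(w^0)-f^*\le(1+3\eta L)\Delta.\tag{10}$$

***Proof of Theorem 1.*** Convexity and smoothness give

$$\langle\nabla f_i(\xi),z-w\rangle\le f_i(z)-f_i(w)+\frac L2\|\xi-w\|^2.$$

By Lemma 3, every fixed $z$ therefore satisfies

$$\mathbb E_t\|w^{t+1}-z\|^2\le\|w^t-z\|^2+2h[f(z)-f(w^t)]+O(e_t).\tag{11}$$

Put $X_t=X(ht)$ and $F(t)=f(X_t)$. Along the flow, $\frac{d}{du}\|X-z\|^2\le2[f(z)-f(X)]$ and $f(X)$ is nonincreasing. Hence

$$\|X_{t+k}-z\|^2\le\|X_t-z\|^2+2hk[f(z)-F(t+k)].\tag{12}$$

Apply (11) with $z=X_{t+1}$, and then (12) with $k=1$ and $z=w^t$. The function values cancel, leaving

$$\mathbb E_t\|w^{t+1}-X_{t+1}\|^2\le\|w^t-X_t\|^2+O(e_t).$$

Lemma 1 and (10) give $\mathbb E\|w^t-X_t\|^2=O(\eta\Delta)$ for all $t$. Lemma 3 then gives the first bound in (2).

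For the second bound we may assume $T\ge4$, because both losses lie in $[f^*,f(x^0)]$. Let $k=\lfloor\sqrt T\rfloor$. For $t\le T$, Lemma 1, convexity and Lemmas 2–3 give

$$f(x_0^T)\le\mathcal D^t_0\le\mathcal D_0^t(w^t)\le f(w^t)+O(e_t/\eta).$$

Sum (11) over $t=T-k,\dots,T-1$ with $z=X_{T-k}$. This yields

$$\mathbb Ef(x^T_0)\le F(T-k)+O(\Delta/k).$$

Next, (12) with $t=T$ and $z=x_0^T$ gives

$$\mathbb E\big[F(T+k)-f(x_0^T)\big]_+\le\frac{\mathbb E\|X_T-x_0^T\|^2}{2hk}=O(\Delta/k).$$

Combining the last two displays,

$$\mathbb E|f(x_0^T)-F(T+k)|\le F(T-k)-F(T+k)+O(\Delta/k).$$

A convex gradient flow is nonexpansive, so its speed is nonincreasing and $F$ is convex. Therefore

$$0\le F(a)-F(b)\le\Delta(b-a)/a\qquad(0<a<b).\tag{13}$$

Both $F(T-k)-F(T+k)$ and $F(T)-F(T+k)$ are thus $O(\Delta/\sqrt T)$, which proves (2). $\square$

The sharpness claims use a *ramp of length $\ell$*. Take $d=1$, $x^0=0$ and identical clients with

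$$f'(x)=-\min\{1,[1-L(x-\ell)]_+\}.$$

This function is convex and $L$-smooth. It has $\Delta=\ell+1/(2L)$, and $X(u)=u$ for $u\le\ell$.

***Proof of Corollary 1.*** Apply Theorem 1 to both methods, and use (13) to absorb the rounding of $sT$.

Now let $s'\ne s$, and take a ramp of length $\alpha\eta(\max\{s,s'\}T+1)$. By Theorem 1, the expected loss difference with factor $s'$, divided by $\Delta$, tends to $|s-s'|/\max\{s,s'\}>0$. So (3) fails for $s'$. $\square$

***Proof of Theorem 2.*** By Lemma 3, the averaged gradient in (8) differs from $\nabla f(w^t)$ by $O(L\sqrt{e_t})$. Also $h\|\nabla f(w^t)\|=O(\sqrt{e_t})$. Smoothness then gives

$$\mathbb E_tf(w^{t+1})\le f(w^t)-h\|\nabla f(w^t)\|^2+O(Le_t).$$

Summing, and using Lemma 1 and (10),

$$\sum_t\mathbb E\|\nabla f(w^t)\|^2\le(1+O(\eta L))\frac\Delta h.$$

Lemmas 1 and 3 also give

$$\sum_t\frac1R\sum_r\mathbb E\|\nabla f(x_r^t)-\nabla f(w^t)\|^2=O(L^2\eta\Delta)=O(\eta^2L^2)\frac\Delta h.$$

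Minkowski's inequality now proves (4).

For the lower bound, take the ramp of length $hT$, so that $\Delta/(hT)\to1$. For large $T$, (2) and Chebyshev's inequality give

$$\Pr(x_r^t>hT)\le\min\{1,O(T/(T-t)^2)\}.$$

The average of these probabilities over $t<T$ is $O(T^{-1/2})$. Hence $|f'(\tilde x)|=1$ with probability $1-o(1)$. $\square$

## B Proofs of the Local Results

Put

$$K_i=\eta H_i,\qquad K=\eta H,\qquad J_i=(I+K_i)^{-1},\qquad N_i=(I-K_i)J_i.$$

The spectrum of $K_i$ lies in $[-\nu,\lambda]$. Hence $0\prec\alpha N_i\preceq4I$ and $J_i\preceq I/(1-\nu)$. At $y^*$, the local model has derivative $J_i$ and the reflected model $2x_i-y_i$ has derivative $N_i$.

Let $J=\operatorname{diag}(J_i)$, and let $U\in\mathbb R^{nd\times d}$ stack the blocks $N_i^{1/2}/\sqrt n$. Set

$$W=UU^\top,\qquad A=J-W,\qquad Y=J^{-1}U.$$

In the coordinates $z_i=N_i^{1/2}(y_i-y_i^*)$, a linearized round is

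$$z\mapsto z-\alpha P_SAz,\tag{14}$$

where $P_S$ projects onto the active blocks. Direct calculation gives

$$U^\top U=N,\qquad U^\top Y=I-K,\qquad Y^\top Y=G_{\rm DR}.$$

The Woodbury formula then yields

$$A^{-1}=J^{-1}+YK^{-1}Y^\top.\tag{15}$$

In particular $A\succ0$, so $0\preceq\alpha W\preceq2I$. Since $1/\varphi(z)=1-z\beta(z)$ and $W\beta(\alpha W)=U\beta(\alpha N)U^\top$, we obtain

$$G_{\rm CDR}=Y^\top\varphi(\alpha W)^{-1}Y,\qquad \frac{\delta}{\varphi(2)}I\preceq G_{\rm CDR}\preceq G_{\rm DR}\preceq I.\tag{16}$$

**Lemma 4.** *The mean of one linearized meta-epoch of FedCDR is $I-\alpha MA$, where $M$ is symmetric and $\|M-\varphi(\alpha W)\|=O(1/n)$ with an absolute constant.*

*Proof.* Let $W_<$ keep the blocks $(i,j)$ of $W$ with $r(j)<r(i)$. Write the total increment as $\alpha\xi$. By (14), $\xi=-Az+\alpha W_<\xi$. Thus

$$M=\mathbb E(I-\alpha W_<)^{-1}=\sum_{k=0}^{R-1}\alpha^k\,\mathbb EW_<^k.$$

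Reversing the batch order transposes $W_<$, so $M$ is symmetric.

Write $\varphi(z)=\sum_kc_kz^k$, where $c_k=\binom R{k+1}R^{-k-1}\le1/(k+1)!$. Any $k+1$ distinct clients, listed in a given order, occupy strictly decreasing rounds with probability

$$\frac{\binom R{k+1}C^{k+1}}{n(n-1)\cdots(n-k)}.$$

For $k\ge1$ and $i\ne j$, block $(i,j)$ of $\mathbb EW_<^k$ is therefore $c_k/(n-1)$ times the average of

$$N_i^{1/2}N_{i_1}\cdots N_{i_{k-1}}N_j^{1/2}$$

over the choices of $i_1,\dots,i_{k-1}$ that make all $k+1$ indices distinct. The same block of $c_kW^k$ is $c_k/n$ times the unrestricted average.

At most a fraction $k^2/n$ of the unrestricted choices repeat an index. Each product has norm at most $(4/\alpha)^k$. So the off-diagonal blocks of $\alpha^k(\mathbb EW_<^k-c_kW^k)$ have norm at most

$$c_k4^k\left(\frac1{n(n-1)}+\frac{2k^2}{n^2}\right),$$

and its diagonal blocks have norm at most $c_k4^k/n$. Bounding the operator norm by block row and column sums gives $c_k4^k(2+2k^2)/n$. The sum of these bounds over $k$ is $O(1/n)$. $\square$

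***Proof of Theorem 3.*** For FedCDR, call a meta-epoch one *step* and put $\gamma=1$. For FedDR, call a round one step and put $\gamma=1/R$ and $M=I$. In both cases the steps are i.i.d., with

$$\mathbb Ez^+=z-\gamma\alpha MAz.$$

Since $\varphi(\alpha W)\succeq I$, Lemma 4 gives $M\succeq I/2$ for large $n$.

Write $\|z\|_A^2=\langle z,Az\rangle$. A round (14) with increment $p$ decreases this quantity by

$$\frac2\alpha\|p\|^2-\|p\|_A^2\ge\Big(\frac2\alpha-\frac1{1-\nu}\Big)\|p\|^2\ge\delta\|p\|^2.$$

The increments within a FedCDR meta-epoch have disjoint supports. Hence a step of either method satisfies

$$\|z\|_A^2-\|z^+\|_A^2\ge\delta\|z^+-z\|^2.$$

Define

$$V(z)=\|z\|^2_{M^{-1}}+\frac2\delta\|z\|_A^2,\qquad \Gamma=\max_{z\ne0}\frac{\|z\|_{M^{-1}}^2}{\|z\|_A^2}.$$

On expanding $\|z^+\|^2_{M^{-1}}$, the decrease of the second term of $V$ absorbs $\|z^+-z\|^2_{M^{-1}}$. Therefore

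$$\mathbb EV(z^+)\le V(z)-2\gamma\alpha\|z\|_A^2\le\Big(1-\frac{2\gamma\alpha}{\Gamma+2/\delta}\Big)V(z).$$

It follows that $\alpha\tau\le\Gamma+2/\delta$.

Conversely, the mean step has the eigenvalue $1-\gamma\alpha/\Gamma$. If $\Gamma>\alpha$, Jensen's and Bernoulli's inequalities give

$$e^{-1/\tau}\ge(1-\gamma\alpha/\Gamma)^{1/\gamma}\ge1-\alpha/\Gamma.$$

Thus $\alpha\tau\ge\Gamma-\alpha$, which is trivial when $\Gamma\le\alpha$.

Finally, (15) and $\|M^{-1}\|\,\|J^{-1}\|\le4$ give

$$\Gamma=\lambda_{\max}(M^{-1/2}A^{-1}M^{-1/2})=\Lambda(Y^\top M^{-1}Y)+O(1).$$

For FedDR, $Y^\top M^{-1}Y=G_{\rm DR}$. For FedCDR, Lemma 4 places $M$ between $(1\pm O(1/n))\varphi(\alpha W)$ in the semidefinite order, and (16) completes the proof. $\square$

**Lemma 5.** *The functions $1/\varphi$ and $\beta$ are convex and nonincreasing on $[0,\infty)$. Moreover, $-\beta'(z)\le\beta(z)/4$ for $0<z\le2$.*

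*Proof.* Put $m=1+z/R$, so that $\varphi=\frac1R\sum_{r=0}^{R-1}m^r$ is increasing. Give $r\in\{0,\dots,R-1\}$ probabilities proportional to $m^r$. Then $\mathbb Er\ge(R-1)/2$, so

$$\mathbb E[r(r-1)]\le(R-1)\mathbb Er\le2(\mathbb Er)^2.$$

This says $\varphi\varphi''\le2(\varphi')^2$, which is convexity of $1/\varphi$.

With $u=\log m$, we have

$$R\beta=Q(u):=\frac1{e^u-1}-\frac R{e^{Ru}-1}.$$

Here $Q'\le0$, because $\sinh(Ru/2)\ge R\sinh(u/2)$. Also

$$Q''(u)=\frac2{u^3}\big[\Omega(u/2)-\Omega(Ru/2)\big],\qquad \Omega(x)=\frac{x^3\cosh x}{\sinh^3x}.$$

The inequality $\Omega'\le0$ is equivalent to $3\sinh y\le y(2+\cosh y)$ with $y=2x$, which holds term by term in the power series. So $Q$ is convex and nonincreasing. Since $u$ is concave and increasing in $z$, the function $\beta$ is convex and nonincreasing.

Differentiate $\beta=1/z-1/(m^R-1)$ and use $\beta(0)=(R-1)/(2R)$. This gives

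$$-m\beta'=\beta(1-\beta)-\frac{2(\beta(0)-\beta)}z.$$

By convexity, $(\beta(0)-\beta)/z\ge-\beta'$. Hence

$$-\frac{\beta'}{\beta}\le\frac{1-\beta}{3+z/R}.$$

It now suffices to show $\beta\ge\frac14-\frac z{4R}$. Note that $\beta$ increases with $R$.

- If $R\le4$, comparison with $R=2$ gives $\beta\ge\frac1{4+z}\ge\frac14-\frac z{16}\ge\frac14-\frac z{4R}$.
- If $R\ge4$ and $z\le2$, comparison with $R=4$, $z=2$ gives $\beta\ge\frac{33}{130}>\frac14$. $\square$

***Proof of Corollary 2.*** By (16), both values of $\Lambda$ are of order $1/(\eta\mu)$. Theorem 3 therefore gives

$$\frac{\tau_{\rm DR}}{\tau_{\rm CDR}}=\frac{\Lambda(G_{\rm DR})}{\Lambda(G_{\rm CDR})}+O(\varepsilon).$$

Let $v$ attain $\Lambda(G)$ for either matrix $G$. Then $Gv=\Lambda(G)Kv$, so $\|Kv\|=O(\eta\mu)$. Put $q=\frac1n\sum_i\|K_iv\|^2$, so that $\langle v,G_{\rm DR}v\rangle=1-q\ge\delta$.

*Lower bound.* Take $v$ attaining $\Lambda(G_{\rm CDR})$. The identity $N_i=I-2K_i+2K_i^2J_i$ gives

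$$\alpha\langle v,Nv\rangle\le\alpha+\frac{2\alpha q}{1-\nu}\le\alpha+4(1-\delta)q.$$

By Lemma 5, the tangent line to $\beta$ at $\alpha$ yields

$$\langle v,\beta(\alpha N)v\rangle\ge\beta(\alpha)\big(1-(1-\delta)q\big).$$

Since $\alpha\beta(\alpha)=1-1/s$,

$$\frac{\Lambda(G_{\rm CDR})}{\Lambda(G_{\rm DR})}\le\frac{\langle v,G_{\rm CDR}v\rangle}{1-q}\le\frac{1-\delta(s-1)q}{s}+O(\eta\mu).$$

Inverting this inequality and using $q\ge\eta^2\zeta^2$ proves the lower bound in (5).

*Upper bound.* Take $v$ attaining $\Lambda(G_{\rm DR})$, and put $y=Yv$. Then

$$\|y\|^2=1-q,\qquad \langle y,Wy\rangle=\|(I-K)v\|^2\le1.$$

Apply Jensen's inequality to the convex nonincreasing function $1/\varphi$ in (16). This gives

$$\frac{\Lambda(G_{\rm DR})}{\Lambda(G_{\rm CDR})}\le\frac{1-q}{\langle v,G_{\rm CDR}v\rangle}\le\varphi\Big(\frac\alpha{1-q}\Big).$$

Averaging $(K_i+\nu I)(\lambda I-K_i)\succeq0$ gives $q\le\lambda\nu+O(\eta\mu)$. This proves the upper bound in (5). Note that $\alpha/(1-\lambda\nu)<2$.

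*Sharpness.* When $\rho=0$, (5) forces the limiting speedup to be $s$.

For the supremum, take scalar quadratic clients with $K_i\in\{\lambda,-\nu\}$. Let $n\to\infty$, choosing the two proportions so that $K\downarrow0$. Then

$$q\to\lambda\nu,\qquad N\to N_*:=\frac1{\lambda+\nu}\Big(\nu\frac{1-\lambda}{1+\lambda}+\lambda\frac{1+\nu}{1-\nu}\Big).$$

By Theorem 3, the speedup tends to

$$\frac{1-\lambda\nu}{1-\lambda\nu-\alpha\beta(\alpha N_*)}.$$

As $\lambda\uparrow1$, we have $N_*\to1/(1-\nu)$, and this expression tends to $\varphi(\alpha/(1-\nu))$. Letting $\nu\uparrow1-\alpha/2$ gives $\varphi(2)$. $\square$

## C Limitations

We assume exact proximal steps and compare the methods at equal coefficients with $\eta L<1$. Larger steps and separately tuned methods are not covered. For nonconvex clients at a fixed step size, the instance-wise formula is local and has relative error $O(1/n+\eta\mu)$. We do not know whether the $1/n$ term can be removed from the lower bound $s$ on the speedup.
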